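# A linear–quadratic dichotomy for self-concordant barriers in robust symmetric cone optimization with semialgebraic uncertainty

Claude

*Autonomous unpublished manuscript*

MSC 2010 Classifications: Primary 90C25, 90C51; Secondary 90C22, 14P10.

Keywords and phrases: Symmetric cone optimization, Self-concordant barriers, Robust optimization, Matrix convex sets, Semidefinite lifts.

**Abstract** We determine the order of the best barrier parameter for an affine symmetric cone constraint that must hold at every point of a fixed semialgebraic convex body $U$. If the extreme points of $U$ form a set of dimension at most one, the parameter has the order of the rank $r$ of the cone. Otherwise it has the order of $\sum_j r_j^2$, where the $r_j$ are the ranks of the simple components. In the first case, a robust matrix inequality of order $n$ has an exact semidefinite reformulation of order $Nn$, with $N$ bounded explicitly by the degrees, genera and numbers of arcs and points that generate $U$. In the second case it has no reformulation over any symmetric cone once $n\ge 8$. As a by-product, every planar convex body bounded by an algebraic curve of degree $D$ has a Hermitian semidefinite lift of order at most $4D^2$. Semialgebraicity cannot be dropped: the graph of a generic strongly convex $C^3$ function on a compact interval already requires a quadratic parameter.

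## 1 Introduction

Symmetric cone optimization (SCO) covers linear (LO), second-order cone and semidefinite optimization. Interior-point methods (IPMs) solve it in a number of iterations governed by the rank $r$ of the cone, although the dimension of the cone may be of order $r^2$ or larger.

The explanation goes back to Nesterov and Nemirovskii [21]. A self-concordant barrier with parameter $\nu$ yields an $\mathcal O(\sqrt\nu\log\frac1\epsilon)$ iteration bound. For a general proper cone one can take $\nu$ equal to the dimension [19], and for a symmetric cone one can take $\nu=r$. Primal-dual methods with rank-dependent bounds were developed by Schmieta and Alizadeh [24] and, using kernel functions, by Vieira [26]. Guerdouh and Chikouche [15] obtained the bound $\mathcal O(\sqrt r\log r\log\frac r\epsilon)$ with a hyperbolic kernel function. They tested their method on LO and proposed extending it to more general problems. Outside symmetric cones, barriers with parameter linear in the matrix order are known for several spectral cones [6] and for epigraphs of operator convex functions [10, 16].

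We ask whether rank-dependent bounds survive when the data are uncertain. Let $U\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. The robust counterpart [3, 7] of an SCO problem over the cone $\mathcal K$ is

$$(RD)\qquad \max\Big\{b^Ty:\ c(u)-\sum_i y_ia_i(u)\in\mathcal K\ \ \forall u\in U\Big\},$$

where $c$ and the $a_i$ are affine in $u$. This is a conic problem over

$$\mathcal P(U,\mathcal K)=\{X(u)=X_0+u_1X_1+\dots+u_dX_d:\ X(U)\subset\mathcal K\}.\tag{1.1}$$

Write $\nu(U,\mathcal K)$ for the infimum of the barrier parameters of this cone. When $\mathcal K$ runs through the Hermitian semidefinite cones, (1.1) gives the largest matrix convex cone with a prescribed first level [12].

Let $U$ be semialgebraic, let $\kappa(U)$ be the dimension of its set of extreme points, and let $r_j$ be the ranks of the simple components of $\mathcal K$. Our main result, Theorem 4.9, states that

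$$\nu(U,\mathcal K)=\Theta(r)\ \text{ if }\kappa(U)\le1,\qquad \nu(U,\mathcal K)=\Theta\Big(\sum_j r_j^2\Big)\ \text{ if }\kappa(U)\ge2,$$

with constants depending only on $U$. The same condition $\kappa(U)\le1$ decides whether (1.1) can be represented over a symmetric cone for every $\mathcal K$.

The upper bound comes from a factorization of positive matrix functions along arcs of an arbitrary real algebraic curve. The factors lie in one function space, which has explicitly bounded dimension and serves all matrix orders. For an arc of a rational curve this is the matrix Fejér–Riesz theorem [22], used in optimization in [13]; see [27] for unions of intervals. For general curves the closest result is Scheiderer's theorem [23] that their convex hulls have semidefinite lifts. It treats matrix order one and gives no explicit size. Kummer and Sinn [18] obtained size bounds in genus one. To our knowledge, both the bound for arbitrary genus and the uniformity in the matrix order are new.

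Our proof slits the curve along the arcs, doubles it, and applies a theorem of Ahlfors [1]. Taking direct images under Ahlfors-type maps is an established technique [2, 17], and the factorization step is an algebraic form of the shift argument behind [22]. The non-representability statement reduces to a theorem of Fawzi [9]. For descriptions without auxiliary variables, the corresponding classification is due to Fritz, Netzer and Thom [12].

Section 2 collects the results that we quote. Section 3 proves the factorization and constructs the lifts. Section 4 contains the lower bounds, the main theorem and the iteration bound. Section 5 treats examples and kernel functions, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras and lifts

We write $\mathbb S^n$ and $\mathbb H^n$ for the real symmetric and complex Hermitian matrices, and $\mathbb S^n_+,\mathbb H^n_+$ for their semidefinite cones. The following facts are in [8].

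A symmetric cone $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra. It is a product of simple cones $\mathcal K_j$, and $r=\sum r_j$. The simple cones are $\mathbb R_+$, the Lorentz cones (rank two), the real, complex and quaternionic semidefinite cones of order at least three, and one cone of rank $3$ and dimension $27$. An element $x$ lies in $\mathcal K$ exactly when the operator $L(x):y\mapsto x\circ y$ is positive semidefinite. It follows that a simple cone other than a Lorentz cone has dimension at most $3r_j^2$, and is a linear section, through the interior, of some $\mathbb H^n_+$ with $n\le 9r_j$.

The cone (1.1) is proper and equals $\prod_j\mathcal P(U,\mathcal K_j)$. Its interior consists of the maps with $X(U)\subset\operatorname{int}\mathcal K$.

A set has a *lift* over a cone $\mathcal K'$ if it is an affine image of an affine section of $\mathcal K'$. Through $L(x)$, a lift over a symmetric cone gives a lift over some $\mathbb S^N_+$.

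**Theorem 2.1** ([14]). *A convex body $A$ with $0\in\operatorname{int}A$ and polar $A^\circ$ has a lift over $\mathbb S^N_+$ if and only if there are maps $F:A\to\mathbb S^N_+$ and $G:A^\circ\to\mathbb S^N_+$ with $1-\langle a,b\rangle=\operatorname{tr}F(a)G(b)$.*

In [14] the maps are defined on extreme points. They extend by taking convex combinations.

**Theorem 2.2** ([9]). *The set $\operatorname{Sep}(4,2)=\operatorname{conv}\{\xi\xi^*\otimes\eta\eta^*:\xi\in\mathbb C^4,\ \eta\in\mathbb C^2,\ |\xi|=|\eta|=1\}$ has no lift over any $\mathbb S^N_+$.*

### 2.2 Self-concordant barriers

A *$\nu$-barrier* for a closed convex set $A$ is a convex $C^3$ function $F$ on $\operatorname{int}A$ that tends to infinity at the boundary, and whose restriction $\phi$ to every line satisfies $|\phi'''|\le2(\phi'')^{3/2}$ and $(\phi')^2\le\nu\phi''$. We use these standard properties [20, 21].

- **(B1)** If $F''(x)[h,h]<1$, then $x\pm h\in\operatorname{int}A$.
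- **(B2)** $F'(x)[y-x]\le\nu$ for all $y\in A$.
- **(B3)** Parameters add under products and do not increase under affine sections through the interior. Minimizing over the fibers of a linear map gives a $\nu$-barrier for the image, provided bounded sets have bounded preimages in $A$.
- **(B4)** The universal barrier of a proper cone is $C^\infty$ and is invariant under the orthogonal symmetries of the cone. Its parameter is at most the dimension [19].

### 2.3 Riemann surfaces

For a divisor $\Delta$ on a compact connected Riemann surface of genus $h$, let $H^0(\Delta)$ be the space of meromorphic functions $w$ with $\operatorname{div}w+\Delta\ge0$. Riemann's inequality gives $\dim H^0(\Delta)\ge\deg\Delta+1-h$. The ramification divisor of a meromorphic function of degree $k$ has degree $2(h+k-1)$. See [11] for both facts.

**Theorem 2.3** (Ahlfors [1]). *On a compact connected bordered Riemann surface of genus $g$ with $m\ge1$ boundary curves, there is a holomorphic function of modulus one on the boundary that maps the interior onto the open unit disc with degree at most $2g+m$.*

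## 3 A uniform factorization along curves

**Definition 3.1.** Let $\mathcal C$ be a compact connected Riemann surface of genus $g$ with an antiholomorphic involution $p\mapsto\bar p$. Let $T$ be a union of $m\ge1$ pairwise disjoint closed arcs in the fixed set $\mathcal C(\mathbb R)$, each with two distinct endpoints. Let $\Delta$ be an effective divisor of degree $D$ whose support misses $T$. Let $u=(u_1,\dots,u_d)\in H^0(\Delta)^d$ satisfy $u(\bar p)=\overline{u(p)}$. We call $u(T)\subset\mathbb R^d$ an *arc family of type $(D,g,m)$*.

The first lemma passes to a surface on which the arcs become the full complex preimage of a circle.

**Lemma 3.2.** *There are a compact connected Riemann surface $Y$, a branched double cover $\pi:Y\to\mathcal C$, an antiholomorphic involution $\sigma$ of $Y$ and a meromorphic function $f$ on $Y$ of degree $k\le2g+m$ with the following properties.*

*(i) $\pi(\sigma p)=\overline{\pi(p)}$, and the fixed set of $\sigma$ is $\Gamma=\pi^{-1}(T)$.*

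*(ii) $Y\setminus\Gamma$ has two components $Y_+,Y_-$. They are exchanged by $\sigma$, and $\pi$ maps each biholomorphically onto $\mathcal C\setminus T$.*

*(iii) $f\circ\sigma=1/\bar f$, the set where $|f|=1$ is exactly $\Gamma$, and $f$ is unramified on $\Gamma$.*

*Proof.* The surface $\mathcal C\setminus T$ is connected. Glue two copies $Y_\pm$ of it crosswise along each slit. This gives the double cover, branched at the $2m$ endpoints.

Let $\sigma$ send the point of $Y_\pm$ above $p$ to the point of $Y_\mp$ above $\bar p$. Conjugation exchanges the two banks of a slit, so $\sigma$ extends by the identity on $\Gamma$. At an endpoint, choose a real local coordinate $t$ in which $T=\{t\ge0\}$. There $Y$ has the coordinate $\zeta=\sqrt t$, with $Y_+=\{\operatorname{Im}\zeta>0\}$ and $\sigma(\zeta)=\bar\zeta$. This proves (i) and (ii), and shows that $\Gamma$ consists of $m$ analytic circles.

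The bordered surface $Y_+\cup\Gamma$ has genus $g$. Take $f$ from Theorem 2.3 and extend it to $Y$ by reflection. Then $|f|<1$ on $Y_+$ and $|f|>1$ on $Y_-$. At a point of $\Gamma$ with ramification index $e$, the set $\{|f|=1\}$ has $2e$ half-branches. Since this set is the smooth curve $\Gamma$, we get $e=1$. □

We keep the letter $u$ for $u\circ\pi$.

**Theorem 3.3.** *There is a complex space $W$ of continuous functions on $\Gamma$, with $\dim W\le D+2g+m$, that has the following property. For every $n$, and every affine map $X:\mathbb R^d\to\mathbb H^n$ that is positive definite on $u(T)$, there are column vectors $Q_j\in W^n$ with*

$$X(u(p))=\sum_jQ_j(p)Q_j(p)^*,\qquad\forall p\in\Gamma.\tag{3.1}$$

*Proof.* Let $h$ be the genus of $Y$. By Lemma 3.2(iii), the ramification divisor of $f$ is $R=R_++R_-$, where $R_\pm$ is supported in $Y_\pm$ and $\sigma R_+=R_-$. Hence $\deg R_-=h+k-1$. Let $\Delta_+$ be the copy of $\Delta$ in $Y_+$, and put

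$$W=H^0(\Delta_++R_-).$$

Riemann's inequality gives $\dim W\ge D+k$. Elements of $W$ have no poles on $\Gamma$ and are determined by their restrictions to $\Gamma$.

For a meromorphic matrix function $B$, put $B^\sharp(p)=B(\sigma p)^*$, which is again meromorphic. The function $M=X\circ u$ satisfies $M^\sharp=M$. Define

$$\mathcal Q=\{Q\in W^n:\ M^{-1}Q\text{ is holomorphic on }Y_+\}.$$

We first count the conditions defining $\mathcal Q$. Let $p\in Y_+$ have local coordinate $\zeta$ and multiplicity $a$ in $\Delta_+$, and let $\mathcal O_p$ be the ring of holomorphic germs at $p$. Both $\zeta^aM$ and $\zeta^aQ$ are holomorphic at $p$, and the condition there is $\zeta^aQ\in(\zeta^aM)\mathcal O_p^n$. By the Smith normal form, this submodule has codimension $na+\operatorname{ord}_p\det M$ in $\mathcal O_p^n$. The divisor of $\det M$ has degree zero, is $\sigma$-invariant and misses $\Gamma$, so its part in $Y_+$ has degree zero. Summing over $p$ gives

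$$\dim\mathcal Q\ge n\dim W-nD\ge nk.\tag{3.2}$$

Next take $Q,Q'\in\mathcal Q$ and consider

$$\varphi=Q'^\sharp\,(M^{-1}Q)=(M^{-1}Q')^\sharp\,Q.$$

The first expression bounds the poles of $\varphi$ in $Y_+$ by $R_+$. The second bounds its poles in $Y_-$ by $R_-$. There are none on $\Gamma$, so $\varphi\in H^0(R)$.

We claim that the trace $z\mapsto\sum_{f(p)=z}\varphi(p)$ is constant. Near a point of ramification index $e$, choose coordinates in which $f$ is $\zeta\mapsto\zeta^e$. The pole of $\varphi$ has order at most $e-1$, and summing over the local fiber removes every power of $\zeta$ whose exponent is not divisible by $e$. The trace is therefore holomorphic on the whole Riemann sphere, which proves the claim.

For $|z|=1$, the fiber $f^{-1}(z)$ consists of $k$ distinct points of $\Gamma$. By the claim,

$$\langle Q,Q'\rangle=\sum_{f(p)=z}Q'(p)^*M(p)^{-1}Q(p)$$

does not depend on such a $z$. It is an inner product on $\mathcal Q$, because $\langle Q,Q\rangle=0$ forces $Q$ to vanish on all of $\Gamma$. For each $z$ on the circle, the map

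$$\mathcal Q\to\mathbb C^{nk},\qquad Q\mapsto\big(M(p)^{-1/2}Q(p)\big)_{f(p)=z},$$

is thus an isometry. Together with (3.2), this shows that the map is unitary and that $\dim W=D+k$.

Fix an orthonormal basis $Q_1,\dots,Q_{nk}$ of $\mathcal Q$. Its image is an orthonormal basis of $\mathbb C^{nk}$ for every $z$ on the circle. Hence $\sum_jM(p)^{-1/2}Q_j(p)Q_j(p)^*M(p)^{-1/2}=I$ for every $p\in\Gamma$, which is (3.1). □

We now turn the factorization into a lift.

**Theorem 3.4.** *Let the convex body $U$ be the convex hull of $s$ points and of finitely many arc families of types $(D_j,g_j,m_j)$. There are an integer*

$$N\le s+\sum_j(D_j+2g_j+m_j),\tag{3.3}$$

*a subspace $\mathcal L\subset\mathbb H^N$ and a linear map $\mathcal A:\mathcal L\to\mathbb R^{d+1}$ such that, for all $n$,*

$$\mathcal P(U,\mathbb H^n_+)=(\mathcal A\otimes\mathrm{id})\big(\mathbb H^{Nn}_+\cap(\mathcal L\otimes\mathbb H^n)\big).\tag{3.4}$$

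*In this lift, bounded sets have bounded preimages, and every interior point has a positive definite preimage. In particular, $\nu(U,\mathbb S^n_+)\le\nu(U,\mathbb H^n_+)\le Nn$.*

*Proof.* Let $\Gamma$ now be the disjoint union of the $s$ points and of the curves from Lemma 3.2. Thus $u:\Gamma\to\mathbb R^d$ satisfies $\operatorname{conv}u(\Gamma)=U$. Let $W$ be the direct sum of the spaces from Theorem 3.3 and of one copy of $\mathbb C$ for each point. Then (3.1) holds for every interior point $X$ of $\mathcal P(U,\mathbb H^n_+)$.

Let $W_0\subset W$ be the span of all functions that occur in some identity $1=\sum|w_l|^2$ with $w_l\in W$. Averaging finitely many such identities gives one whose terms span $W_0$. So, for a basis $w_1,\dots,w_N$ of $W_0$,

$$1=\sum_{a,b}G^0_{ab}\,w_a\overline{w_b}\qquad\text{with }G^0\succ0.$$

Every entry of every $Q_j$ in (3.1) lies in $W_0$. Indeed, for large $c$ the affine function $c-X_{ii}$ is positive on $U$, and adding its representation to that of the diagonal entry $X_{ii}$ represents the constant $c$. Consequently (3.1) can be written as

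$$X(u(p))=\sum_{a,b}w_a(p)\overline{w_b(p)}\,G_{ab},\qquad G=(G_{ab})\in\mathbb H^{Nn}_+.\tag{3.5}$$

Conversely, (3.5) implies $X\in\mathcal P(U,\mathbb H^n_+)$.

Choose finitely many points $p$ for which the vectors $(w_a(p))_a$ span $\mathbb C^N$. Summing the traces of (3.5) over these points gives $\operatorname{tr}G\le C\|X\|$. This proves the statement on bounded sets. By taking limits, it also extends (3.5) to boundary points $X$. For an interior point $X$, represent $X-\eta I$ with small $\eta>0$ and add $\eta G^0\otimes I$ to obtain a positive definite $G$.

Let $\mathcal L$ consist of the $G\in\mathbb H^N$ for which $\sum G_{ab}w_a\overline{w_b}$ is a linear combination of $1,u_1,\dots,u_d$. These functions are independent because $U$ has interior points. Let $\mathcal AG$ be the vector of coefficients. Then (3.5) becomes (3.4). Applying (B3) to $-\log\det G$ gives the barrier. □

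**Lemma 3.5.** *Theorem 3.4 applies to every semialgebraic convex body with $\kappa(U)\le1$.*

*Proof.* The closure $E$ of the set of extreme points is a compact semialgebraic set of dimension at most one [4]. Apart from finitely many points, it lies in the smooth real parts of finitely many irreducible real algebraic curves.

Let $\mathcal C$ be the normalization of the projective closure of one of these curves. The poles of the coordinate functions are bounded by the section at infinity, whose degree is the degree of the curve. The preimage of $E$ in $\mathcal C(\mathbb R)$ is compact and semialgebraic, and it misses this section. It is therefore a finite union of points, closed arcs and circles. Each circle is a union of two closed arcs. □

**Corollary 3.6.** *Let $U\subset\mathbb R^2$ be a convex body whose boundary lies in the zero set of a nonzero polynomial of degree $D$. Then Theorem 3.4 holds with $N\le4D^2$.*

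*Proof.* We may assume that the polynomial is square-free, and necessarily $D\ge2$. Its zero set has at most $D(D-1)/2$ singular points. Cut $\partial U$ at those that lie on it, adding cut points if there are fewer than two. This gives at most $D^2$ arcs. Each lies on one irreducible component and lifts to a closed arc of its normalization.

Colour the arcs with three colours so that neighbours differ. Arcs of one colour on one component form an arc family. A component of degree $D_j$ satisfies $D_j+2g_j\le D_j+(D_j-1)(D_j-2)\le D_j^2$. Thus (3.3) gives $N\le3\sum D_j^2+D^2\le4D^2$. □

For $n=1$, (3.4) is a strictly feasible lift of the dual of the cone over $U$. By conic duality, $U$ itself has a lift over $\mathbb H^N_+$.

## 4 Analysis of the barrier parameter

### 4.1 Approximate corners

We need a form of Nesterov's lower bound [20, Section 5.4] that is stable under perturbation.

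**Definition 4.1.** Let $0<\varepsilon<1$. A *$(q,\varepsilon)$-corner* of a closed convex set $A$ consists of a point $x\in\operatorname{int}A$ and vectors $h_1,\dots,h_q$ such that

$$x-h_i\notin A,\qquad x+h_i/\varepsilon\in\operatorname{int}A,\qquad x-(1-\varepsilon)\sum_ih_i\in\operatorname{int}A.$$

We say that $A$ *has $q$-corners* if it has a $(q,\varepsilon)$-corner for every $\varepsilon$.

The orthant $\mathbb R^q_+$ has the corner

$$x=\tfrac\varepsilon4(1,\dots,1),\qquad h_i=\tfrac\varepsilon4(1+\varepsilon)e_i,\tag{4.1}$$

and the interior points that this corner uses lie in $(0,1)^q$. The numbers $q$ add under products. A corner of $\mathcal P(U,\mathcal K)$ is described by finitely many strict conditions, so it persists when $U$ is changed slightly in the Hausdorff metric.

**Lemma 4.2.** *If $A$ has $(q,\varepsilon)$-corners for arbitrarily small $\varepsilon$, then every $\nu$-barrier for $A$ has $\nu\ge q$.*

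*Proof.* Let $\phi(t)=F(x+th_i)$. By (B1), $\phi''(0)\ge1$, and self-concordance gives $\phi''(t)\ge(1+t)^{-2}$ for $0\le t\le1/\varepsilon$. At $t=1/(2\varepsilon)$ we obtain $\phi'(t)-\phi'(0)\ge1-2\varepsilon$, while (B2) gives $\phi'(t)\le2\varepsilon\nu$. Hence $-F'(x)[h_i]\ge1-2\varepsilon(1+\nu)$. Applying (B2) to $x-(1-\varepsilon)\sum h_i$ yields

$$\nu\ge(1-\varepsilon)\,q\,\big(1-2\varepsilon(1+\nu)\big).$$

Now let $\varepsilon\to0$. □

**Lemma 4.3.** *Let $U=\operatorname{conv}E$ with $E$ compact, and let $Q\in\mathcal P(U,\mathbb S^n_+)$. Let $Z$ be the set of unit vectors that lie in $\ker Q(u)$ for some $u\in E$. Suppose that an affine map $H:\mathbb R^q\to\mathbb S^n$ satisfies:*

*(i) if $y\in(0,1)^q$, then $\xi^TH(y)\xi>0$ for all $\xi\in Z$;*

*(ii) if some $y_i<0$, then $\xi^TH(y)\xi<0$ for some $\xi\in Z$.*

*Then $\mathcal P(U,\mathbb S^n_+)$ has $q$-corners.*

*Proof.* In case (ii), $Q+\delta H(y)$ lies outside the cone for every $\delta>0$. In case (i), it lies in the interior for all small $\delta>0$. Otherwise there would be $\delta_l\downarrow0$, $u_l\in E$ and unit vectors $\xi_l$ with $\xi_l^TQ(u_l)\xi_l+\delta_l\xi_l^TH(y)\xi_l\le0$. A limit point $\xi$ would then lie in $Z$ and satisfy $\xi^TH(y)\xi\le0$, contradicting (i). For small $\delta$, the map $y\mapsto Q+\delta H(y)$ therefore carries (4.1) to a corner. □

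Let $B^3$ be the Euclidean unit ball in $\mathbb R^3$.

**Proposition 4.4.** *For $n\ge4$, the cone $\mathcal P(B^3,\mathbb S^n_+)$ has $s(s-1)$-corners, where $s=\lfloor n/2\rfloor$.*

*Proof.* Choose distinct planes $\Pi_1,\dots,\Pi_s$ through the origin, no three of which share a line. Let $(\alpha_a(u),\beta_a(u))$ be orthonormal coordinates of the projection of $u$ onto $\Pi_a$, and put

$$Q_a(u)=\begin{pmatrix}1+\alpha_a(u)&\beta_a(u)\\ \beta_a(u)&1-\alpha_a(u)\end{pmatrix}.$$

The eigenvalues are $1\pm\sqrt{\alpha_a^2+\beta_a^2}$. So $Q_a$ is positive semidefinite on $B^3$. It is singular there exactly on the great circle in $\Pi_a$, where its kernel is a line. Let $Q=Q_1\oplus\dots\oplus Q_s$, with an extra diagonal entry $1$ if $n$ is odd.

For $a<b$, the two circles meet at points $\pm u_{ab}$. Let $\xi^\pm_{ab}$ and $\eta^\pm_{ab}$ be unit kernel vectors of $Q_a(\pm u_{ab})$ and $Q_b(\pm u_{ab})$, respectively. Since $Q_a(-u)=2I-Q_a(u)$, we have $\xi^+_{ab}\perp\xi^-_{ab}$, and likewise $\eta^+_{ab}\perp\eta^-_{ab}$. Let $H(y)$ be the symmetric matrix with identity diagonal blocks and with $(a,b)$ block

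$$\sum_\pm(1-y^\pm_{ab})\,\xi^\pm_{ab}(\eta^\pm_{ab})^T.$$

Any remaining entries are zero.

If $u$ lies on exactly one circle, the quadratic form of $H(y)$ on $\ker Q(u)$ is positive. If $u=\pm u_{ab}$, the kernel is two-dimensional and the form has the matrix

$$\begin{pmatrix}1&1-y^\pm_{ab}\\1-y^\pm_{ab}&1\end{pmatrix}.$$

Lemma 4.3 therefore applies to the $s(s-1)$ variables $y^\pm_{ab}$. □

### 4.2 Reduction to the ball

The next lemma combines Straszewicz's farthest-point argument with the classical projective rescaling at a point of positive curvature.

**Lemma 4.5.** *Let $U$ be a semialgebraic convex body with $\kappa(U)\ge2$. There are convex bodies $U_\delta\subset\mathbb R^3$ that converge to $B^3$ as $\delta\downarrow0$, such that for every $\mathcal K$ the cone $\mathcal P(U_\delta,\mathcal K)$ is isomorphic to a linear section of $\mathcal P(U,\mathcal K)$ through its interior.*

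*Proof.* Let $E$ be the set of extreme points. Call a point of $U$ *farthest* if it maximizes the distance from some point of $\mathbb R^d$. Farthest points are extreme. A point farthest from $-\rho w$ maximizes $\langle w,u\rangle+|u|^2/(2\rho)$. Letting $\rho\to\infty$ shows that the closed convex hull of the farthest points is $U$. By Milman's theorem they are dense in $E$.

The semialgebraic set $E$ has a nonempty relatively open subset that is a smooth manifold of dimension $\kappa=\kappa(U)$ [4]. Choose a farthest point in this subset and move it to the origin. There is then a linear function $z$ with $z(u)\ge|u|^2$ on $U$. The restriction of $z$ to $E$ has a nondegenerate minimum at $0$. Hence there are linear functions $x_1,\dots,x_\kappa$ that are local coordinates on $E$ and satisfy $z=|x|^2+o(|x|^2)$ on $E$ near $0$. Put

$$\pi_\delta(u)=\frac{(2\delta x_1,\ 2\delta x_2,\ z-\delta^2)}{z+\delta^2},\qquad U_\delta=\pi_\delta(U).$$

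This map is projective and its denominator is positive on $U$. So $U_\delta$ is compact and equals $\operatorname{conv}\pi_\delta(E)$. Moreover,

$$|\pi_\delta(u)|^2=1+\frac{4\delta^2(x_1^2+x_2^2-z)}{(z+\delta^2)^2}.$$

Given $\eta>0$, there is $z_0>0$ such that $x_1^2+x_2^2-z\le\eta z$ on $E\cap\{z\le z_0\}$. The last fraction is at most $\eta$ there, and it is $\mathcal O(\delta^2)$ on the rest of $E$. On the other hand, for fixed $v\in\mathbb R^2$, the image of the point of $E$ with $x=\delta(v_1,v_2,0,\dots,0)$ tends to $(2v,|v|^2-1)/(|v|^2+1)$. These limits are dense in the unit sphere. Thus $U_\delta\to B^3$.

For small $\delta$, the linear map $X\mapsto(z+\delta^2)\,X\circ\pi_\delta$ is injective. It sends affine maps on $\mathbb R^3$ to affine maps on $\mathbb R^d$, and it preserves membership, non-membership and interior membership in the cones. □

To pass lifts to the limit, we use the rescaling idea of Briët, Dadush and Pokutta [5].

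**Lemma 4.6.** *If convex bodies $A_l$ have lifts over $\mathbb S^N_+$ and converge to a convex body $A$, then $A$ has a lift over $\mathbb S^N_+$.*

*Proof.* Place the origin in $\operatorname{int}A$. Then $A_l^\circ\to A^\circ$, and for large $l$ we have $1-\langle a,b\rangle\le c$ on $A_l\times A_l^\circ$, with $c$ independent of $l$.

Take a factorization $F_l,G_l$ as in Theorem 2.1, of the least possible order. The ranges of the matrices $F_l(a)$ span the whole space, since otherwise both factors could be compressed. The same holds for the $G_l(b)$. Some average of the $G_l(b)$ is therefore positive definite, which makes the family $F_l(a)$ bounded. The closed convex hull of this family contains a positive definite matrix of maximal determinant. After a congruence on $F_l$ and the inverse adjoint congruence on $G_l$, that matrix is $I$. Maximality gives $\operatorname{tr}F_l(a)\le N$, and pairing with $I$ gives $\operatorname{tr}G_l(b)\le c$.

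Pad the factors with zeros to order $N$. For $a\in A$ and $b\in A^\circ$, choose $a_l\in A_l$ and $b_l\in A_l^\circ$ converging to them. The limits of $F_l(a_l)$ and $G_l(b_l)$ along one fixed free ultrafilter factorize $1-\langle a,b\rangle$. Theorem 2.1 gives the lift. □

**Proposition 4.7.** *If $U$ is a semialgebraic convex body with $\kappa(U)\ge2$, then $\mathcal P(U,\mathbb H^4_+)$ has no lift over a symmetric cone.*

*Proof.* Suppose that it has a lift over $\mathbb S^N_+$. By Lemma 4.5, so does each set $A_\delta=\{X\in\mathcal P(U_\delta,\mathbb H^4_+):\operatorname{tr}X_0=4\}$. For every $\eta>0$ and all small $\delta$, we have $(1-\eta)B^3\subset U_\delta\subset(1+\eta)B^3$. Rescaling $X_1,X_2,X_3$ then shows that $A_\delta$ converges to the corresponding body $A$ for $B^3$. By Lemma 4.6, $A$ has a lift. By the symmetry of Theorem 2.1, so does its polar with respect to the constant map $I$.

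Identify $u\in B^3$ affinely with a matrix $\rho(u)\in\mathbb H^2_+$ of trace one. The relation $\xi^*X(u)\xi=\operatorname{tr}S(\xi\xi^*\otimes\rho(u))$ identifies $A$ with the set of $S\in\mathbb H^8$ of trace $8$ that are nonnegative on $\operatorname{Sep}(4,2)$. Its polar is affinely isomorphic to $\operatorname{Sep}(4,2)$. This contradicts Theorem 2.2. □

### 4.3 Barrier parameter and iteration complexity

Lorentz cones have rank two and unbounded dimension, so they need a separate estimate.

**Lemma 4.8.** *For every convex body $U\subset\mathbb R^d$ and every Lorentz cone $\mathcal K$, one has $\nu(U,\mathcal K)\le(d+1)(2d+3)$.*

*Proof.* Let $\mathcal K\subset\mathbb R\times\mathbb R^l$. Write $X=(\tau,Z)$ with $\tau\in\mathbb R^{d+1}$ and $Z\in\mathbb R^{l\times(d+1)}$. Membership in (1.1) depends only on $(\tau,Z^TZ)$. For $l\le l_0=2d+2$, the bound follows from (B4).

The universal barrier $F_0$ for $l=l_0$ is orthogonally invariant, so $F_0=\Phi(\tau,Z^TZ)$. By Schwarz's theorem [25], a smooth invariant of a compact linear group is a smooth function of generating invariant polynomials. Applying it after an invariant cutoff shows that $\Phi$ is locally the restriction of a smooth function.

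For $l>l_0$, define $F=\Phi(\tau,Z^TZ)$. This function is smooth and tends to infinity at the boundary. Along any line, the columns of $Z$ stay in a subspace of dimension at most $l_0$. The restriction of $F$ to that line is therefore a restriction of $F_0$ to a line. So $F$ is a barrier with the same parameter. □

We can now prove the main result.

**Theorem 4.9.** *Let $U\subset\mathbb R^d$ be a semialgebraic convex body. Let $\mathcal K$ be a symmetric cone of rank $r$ whose simple components have ranks $r_j$.*

*(i) If $\kappa(U)\le1$, then $\mathcal P(U,\mathcal K)$ has a lift over a symmetric cone, and*

$$r\le\nu(U,\mathcal K)\le\max\{9N,(d+2)^2\}\,r,$$

*where $N$ depends only on $U$ and satisfies (3.3).*

*(ii) If $\kappa(U)\ge2$, then*

$$\frac17\sum_jr_j^2\le\nu(U,\mathcal K)\le(d+1)(d+3)\sum_jr_j^2.$$

*If in addition some $r_j\ge8$, then $\mathcal P(U,\mathcal K)$ has no lift over any symmetric cone.*

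*Proof.* Constant maps with values in the span of a Jordan frame show that $\mathcal P(U,\mathcal K_j)$ always has $r_j$-corners. Hence $\nu(U,\mathcal K)\ge r$ by Lemma 4.2.

(i) The cone $\mathcal K$ is a linear section of a semidefinite cone, so Lemma 3.5 and Theorem 3.4 give the lift. By Section 2.1, they also give a barrier with parameter at most $9Nr_j$ for each component that is not a Lorentz cone. For a Lorentz component, Lemma 4.8 gives at most $(d+2)^2r_j$. Adding these barriers proves the upper bound.

(ii) The upper bound follows from (B4) and Lemma 4.8. If $r_j\ge4$, then $\mathbb S^{r_j}_+$ is a section of $\mathcal K_j$ through its interior. For each $\varepsilon$, the corner from Proposition 4.4 persists for some $U_\delta$, and Lemma 4.5 transfers it to $U$. Thus $\mathcal P(U,\mathcal K_j)$ has $q_j$-corners, where

$$q_j=\max\big\{r_j,\ \lfloor r_j/2\rfloor(\lfloor r_j/2\rfloor-1)\big\}.$$

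We have $q_j\ge r_j^2/7$. This is clear for $r_j\le7$, it reads $12\ge64/7$ for $r_j=8$, and it follows from $7(r_j-1)(r_j-3)\ge4r_j^2$ for $r_j\ge9$. Lemma 4.2, applied to the product, gives the lower bound.

Finally, if some $r_j\ge8$, then $\mathbb H^4_+$ is a linear section of $\mathbb S^8_+$ and hence of $\mathcal K$. Proposition 4.7 excludes a lift. □

For representability, semialgebraicity need not be assumed in advance.

**Corollary 4.10.** *For an arbitrary convex body $U$, the following are equivalent.*

*(i) $\mathcal P(U,\mathbb S^8_+)$ has a lift over a symmetric cone.*

*(ii) There is $N$ such that $\mathcal P(U,\mathbb S^n_+)$ has a lift over $\mathbb H^{Nn}_+$ for every $n$.*

*(iii) $U$ is semialgebraic and $\kappa(U)\le1$.*

*Proof.* Under (i), the section $\mathcal P(U,\mathbb R_+)$ is semialgebraic. By quantifier elimination, so is $U=\{u:X(u)\ge0\ \forall X\in\mathcal P(U,\mathbb R_+)\}$. Theorem 4.9(ii) then gives (iii). Lemma 3.5 and Theorem 3.4 show that (iii) implies (ii), and (ii) contains (i). □

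**Corollary 4.11.** *Let $U$ be semialgebraic with $\kappa(U)\le1$, and let $\mathcal K$ be a product of real or complex semidefinite cones of total rank $r$. Suppose that $(RD)$ is strictly feasible and has a nonempty bounded optimal set. Then $(RD)$ is equivalent to an SCO problem of rank $Nr$ that satisfies the interior-point condition. From a starting point that meets its proximity threshold at $\mu=1$, the large-update method of [15] solves this problem in*

$$\mathcal O\Big(\sqrt{Nr}\,\log(Nr)\,\log\frac{Nr}\epsilon\Big)$$

*iterations.*

*Proof.* Apply (3.4) to each component. The $a_i$ are linearly independent, because the optimal set is nonempty and bounded. So $y$ is an affine function of the lifted variable $G$, and we obtain an SCO problem in $G$. By Theorem 3.4, this problem is strictly feasible and has a nonempty bounded optimal set. Its dual is therefore strictly feasible too.

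For a cone of rank $\rho$, [15, Theorem 4.9] gives $\mathcal O(p\rho^{(p+1)/(2p)}\log\frac\rho\epsilon)$ large-update iterations, where $p\ge1$ is the kernel parameter. Take $\rho=Nr$ and $p=\max\{1,\log\rho\}$. □

## 5 Examples and kernel functions

Table 1 lists the bounds for some uncertainty sets. The boundary in the third row is a smooth quartic of genus three, which we split into two arcs. In the last two rows there is no lift over a symmetric cone for $n\ge8$.

**Table 1:** Barrier parameters of robust matrix inequalities of order $n$.

| $U$ | $\kappa(U)$ | $\nu(U,\mathbb S^n_+)$ | Source |
|---|---|---|---|
| Polytope with $s$ vertices | 0 | $\le sn$ | Classical |
| $\operatorname{conv}\{(t,\dots,t^D):0\le t\le1\}$, $D\ge2$ | 1 | $=(D+1)n$ | [13] and Section 5.1 |
| $\{u_1^4+u_2^4\le1\}$ | 1 | $\le22n$ | Theorem 3.4 |
| Planar body with boundary of degree $D$ | $\le1$ | $\le4D^2n$ | Corollary 3.6 |
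| Product of two discs | 2 | $\Theta(n^2)$ | Theorem 4.9 |
| Ellipsoid of fixed dimension $d\ge3$ | $d-1$ | $\Theta(n^2)$ | Theorem 4.9 |

Many kernel functions, including that of [15], are transcendental. We now show that the linear bound does not extend to all convex graphs. Fix a nondegenerate compact interval $J$. For $\psi$ in the open set $\mathcal F=\{\psi\in C^3(J):\psi''>0\}$, let $U_\psi$ be the convex hull of the graph of $\psi$.

**Lemma 5.1.** *For $(A,B)$ in a dense subset of $\mathbb S^n\times\mathbb S^n$, the following holds. On every open interval where the largest eigenvalue of $A+tB$ is simple, with unit eigenvector $\xi(t)$, the matrices $\xi(t)\xi(t)^T$ span $\mathbb S^n$.*

*Proof.* Let $Q(t,z)=zI-A-tB$. Consider two Zariski-open conditions:

(a) $\det Q$ is irreducible over $\mathbb C$.

(b) The entries of $\operatorname{adj}Q$ on and above the diagonal are linearly independent polynomials.

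Condition (a) holds when $A$ is diagonal with distinct entries and $B$ is the all-ones matrix. Indeed, then $\det Q=a(z)-ta'(z)$, where $a(z)=\det(zI-A)$ is coprime to $a'$.

For (b), start with diagonal $A,B$ such that the lines $\ell_i=z-A_{ii}-tB_{ii}=0$ meet pairwise in distinct points. Set all off-diagonal entries of $A$ equal to $\delta$. As $\delta\to0$, the diagonal entries of $\operatorname{adj}Q$ tend to $\prod_{l\ne i}\ell_l$. The off-diagonal entries, divided by $\delta$, tend to $\prod_{l\ne i,j}\ell_l$. These limits are independent, as one sees by evaluating first at the intersection points and then on each line. So (b) holds for small $\delta\neq0$.

Both conditions therefore hold on a dense set. For such a pair, suppose that $H\in\mathbb S^n$ satisfies $\xi(t)^TH\xi(t)=0$ on an interval. Then $\operatorname{tr}(H\operatorname{adj}Q)$ has degree less than $n$ and vanishes on an arc of an irreducible curve of degree $n$. It vanishes identically, and (b) gives $H=0$. □

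**Theorem 5.2.** *For all $\psi$ in a dense $G_\delta$ subset of $\mathcal F$, one has $\nu(U_\psi,\mathbb S^n_+)\ge n(n+1)/2$ for every $n$.*

*Proof.* The case $n=1$ is trivial. Fix $n\ge2$ and put $q=n(n+1)/2$. For each $\varepsilon$, the set of $\psi$ for which $\mathcal P(U_\psi,\mathbb S^n_+)$ has a $(q,\varepsilon)$-corner is open. By Baire's theorem and Lemma 4.2, it suffices to approximate a smooth $\psi\in\mathcal F$ by functions whose cones have $q$-corners.

Fix an interior point $t_0$ of $J$. Put $\tau=t-t_0$ and

$$w=\psi(t)-\psi(t_0)-\psi'(t_0)\tau=\alpha\tau^2(1+\beta\tau)+\mathcal O(\tau^4).$$

Then $\alpha>0$, and $w\ge c\tau^2$ on $J$ for some $c>0$. For $\rho>0$, define $A_0,B_0$ by

$$\psi(t)I-A_0-tB_0=\begin{pmatrix}w&\sqrt{\rho\alpha}\,\tau\\ \sqrt{\rho\alpha}\,\tau&w+\rho(1-\beta\tau)\end{pmatrix}.$$

The determinant is $w^2+\rho\,\mathcal O(\tau^4)$. Fix $\rho$ so small that the matrix is positive definite for $t\ne t_0$. At $t_0$ it has rank one. So $\phi_0=\lambda_{\max}(A_0+tB_0)$ is a simple eigenvalue near $t_0$, and $\psi-\phi_0$ is $\mathcal O(\tau^4)$ and positive for $t\neq t_0$. Enlarge $A_0+tB_0$ to order $n$ with very negative constant diagonal entries, which preserves these properties.

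Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $|\tau|\le\eta/2$ and to $0$ for $|\tau|\ge\eta$, with $\chi^{(i)}=\mathcal O(\eta^{-i})$. Then $\|\chi(\psi-\phi_0)\|_{C^3}=\mathcal O(\eta)$. Fix a small $\eta$, and take $(A,B)$ from Lemma 5.1 very close to $(A_0,B_0)$. The eigenvalue $\phi=\lambda_{\max}(A+tB)$ is simple and $C^3$-close to $\phi_0$ on $|\tau|\le\eta$, and $\phi<\psi$ for $|\tau|\ge\eta/2$.

Choose $t_1,\dots,t_q$ in the interval $|\tau|<\eta/2$ such that the matrices $\xi(t_i)\xi(t_i)^T$ form a basis of $\mathbb S^n$. For small $\gamma>0$, put

$$\tilde\psi=(1-\chi)\psi+\chi\phi+\gamma\prod_i(t-t_i)^2.$$

This function can be made arbitrarily $C^3$-close to $\psi$. It satisfies $\tilde\psi\ge\phi$, with equality exactly at the $t_i$. Apply Lemma 4.3 to its graph, with $Q(t,z)=zI-A-tB$ and with $H(y)$ defined by $\xi(t_i)^TH(y)\xi(t_i)=y_i$. □

### 5.1 Comments

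The bound $Nn$ in Theorem 3.4 can be attained. The moment curve in Table 1 has type $(D,0,1)$, so $N\le D+1$. The polynomial $\sum_{i=0}^Dy_i\delta^{i^2-2Di}t^i$ is positive on $[0,1]$ when all $y_i>0$. At $t=\delta^{2(D-j)}$ it equals $\delta^{-j^2}(y_j+\mathcal O(\delta))$. Thus (4.1) gives $(D+1)$-corners for $n=1$, and diagonal matrices give $(D+1)n$-corners.

The barrier dichotomy cannot be seen in LO. For $\mathcal K=\mathbb R^r_+$ one has $\sum r_j^2=r$, so the two cases of Theorem 4.9 have the same order.

Polynomials are also dense in $\mathcal F$, and for them $\nu(U_\psi,\mathbb S^n_+)=\mathcal O(n)$. On a compact interval, both growth rates therefore occur arbitrarily $C^3$-close to the hyperbolic kernel function of [15]. Strict inequalities on the first three derivatives, such as the usual eligibility conditions, cannot separate them.

## 6 Conclusions and remarks

For a semialgebraic convex uncertainty set, the dimension of the set of extreme points decides whether robust SCO keeps a barrier parameter of the order of the rank. It also decides whether the robust constraint can always be written over a symmetric cone. When this dimension is at most one, a single lift serves all matrix orders, and existing IPMs apply to it.

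The quadratic lower bound concerns self-concordant barriers and is not an iteration lower bound for arbitrary algorithms. The lift depends on an Ahlfors map, which is fixed once for each $U$, and we have not bounded the cost of computing it. Two questions remain open. One is whether the genus term in (3.3) is necessary. The other is the growth of $\nu(U_\psi,\mathbb S^n_+)$ when $\psi$ is the hyperbolic kernel function of [15] itself.

## References

[1] L. V. Ahlfors, *Open Riemann surfaces and extremal problems on compact subregions*, Comment. Math. Helv. **24**, 100–134 (1950).

[2] D. Alpay and V. Vinnikov, *Indefinite Hardy spaces on finite bordered Riemann surfaces*, J. Funct. Anal. **172**, 221–248 (2000).

[3] A. Ben-Tal and A. Nemirovski, *Robust convex optimization*, Math. Oper. Res. **23**, 769–805 (1998).

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

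[5] J. Briët, D. Dadush and S. Pokutta, *On the existence of 0/1 polytopes with high semidefinite extension complexity*, Math. Program. **153**, 179–199 (2015).

[6] C. Coey, L. Kapelevich and J. P. Vielma, *Conic optimization with spectral functions on Euclidean Jordan algebras*, arXiv:2103.04104 (2021).

[7] L. El Ghaoui, F. Oustry and H. Lebret, *Robust solutions to uncertain semidefinite programs*, SIAM J. Optim. **9**, 33–52 (1998).

[8] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Clarendon Press, Oxford, 1994.

[9] H. Fawzi, *The set of separable states has no finite semidefinite representation except in dimension 3×2*, Comm. Math. Phys. **386**, 1319–1335 (2021).

[10] H. Fawzi and J. Saunderson, *Optimal self-concordant barriers for quantum relative entropies*, SIAM J. Optim. **33**, 2858–2884 (2023).

[11] O. Forster, *Lectures on Riemann Surfaces*, Springer, New York, 1981.

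[12] T. Fritz, T. Netzer and A. Thom, *Spectrahedral containment and operator systems with finite-dimensional realization*, SIAM J. Appl. Algebra Geom. **1**, 556–574 (2017).

[13] Y. Genin, Y. Hachez, Yu. Nesterov and P. Van Dooren, *Optimization problems over positive pseudopolynomial matrices*, SIAM J. Matrix Anal. Appl. **25**, 57–79 (2003).

[14] J. Gouveia, P. A. Parrilo and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res. **38**, 248–264 (2013).

[15] S. Guerdouh and W. Chikouche, *A primal-dual large-update interior-point algorithm for symmetric cone optimization based on a new class of kernel functions*, Palest. J. Math. **13(3)**, 320–332 (2024).

[16] K. He, J. Saunderson and H. Fawzi, *Operator convexity along lines, self-concordance, and sandwiched Rényi entropies*, arXiv:2502.05627 (2025).

[17] M. Kummer and E. Shamovich, *Real fibered morphisms and Ulrich sheaves*, J. Algebraic Geom. **29**, 167–198 (2020).

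[18] M. Kummer and R. Sinn, *Hyperbolic secant varieties of M-curves*, J. Reine Angew. Math. **787**, 125–162 (2022).

[19] Y. T. Lee and M.-C. Yue, *Universal barrier is n-self-concordant*, Math. Oper. Res. **46**, 1129–1148 (2021).

[20] Yu. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, Cham, 2018.

[21] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[22] M. Rosenblum, *Vectorial Toeplitz operators and the Fejér–Riesz theorem*, J. Math. Anal. Appl. **23**, 139–147 (1968).

[23] C. Scheiderer, *Semidefinite representation for convex hulls of real algebraic curves*, SIAM J. Appl. Algebra Geom. **2**, 1–25 (2018).

[24] S. H. Schmieta and F. Alizadeh, *Extension of primal-dual interior point algorithms to symmetric cones*, Math. Program. **96**, 409–438 (2003).

[25] G. W. Schwarz, *Smooth functions invariant under the action of a compact Lie group*, Topology **14**, 63–68 (1975).

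[26] M. V. C. Vieira, *Interior-point methods based on kernel functions for symmetric optimization*, Optim. Methods Softw. **27**, 513–537 (2012).

[27] A. Zalar, *A matrix Fejér–Riesz theorem with gaps*, J. Pure Appl. Algebra **220**, 2533–2548 (2016).
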